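\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\gam}{\gamma}
\newcommand{\Gam}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}

\begin{document}
\title{\bf Thompson Sampling versus Asymptotic Optimality\\
under General Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

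\begin{abstract}\noindent
A Thompson sampling agent draws an environment from its posterior, acts
optimally for it during one effective horizon, and draws again. Leike,
Lattimore, Orseau and Hutter asked whether this agent is weakly
asymptotically optimal in every countable class of general environments. We
answer with a necessary and sufficient condition, valid for every positive
summable discount. For regular discounts it says that the time between draws
must be $O(t/\ln\ln t)$, and that the accuracy $\eps_t$ defining the horizon
must not decrease too fast. For geometric discount and
$\eps_t=(t+1)^{-\beta}$ the answer is yes exactly if $\beta\leq\frac12$. We
also characterize strong optimality and optimality in mean. The published
guarantees of optimality in mean and sublinear regret turn out to be false
as stated. Keeping $\eps_t$ constant restores both. For monotone discounts
the regret guarantee then holds if and only if the quasi-horizon grows at
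most linearly.
\end{abstract}
{\small\tableofcontents}
\newpage

%======================================================================
\section{Introduction}\label{secInt}

In general reinforcement learning \cite{Hut05} an agent takes action $a_t$
in cycle $t$ and receives a percept $e_t$, which includes a reward $r_t$.
All it knows about the true environment $\mu$ is that $\mu$ belongs to a
countable class $\M$. No Markov or ergodicity assumption is made. Rewards
are weighted by a summable discount sequence $\gam_t$ with tails
$\Gam_t=\sum_{i\geq t}\gam_i$.

Early mistakes may be irreversible, so one asks the agent to do well
eventually, from wherever it then is. Let $\Delta_t$ be the gap between the
optimal discounted value and the agent's own value in cycle $t$. The agent is
\emph{strongly} asymptotically optimal if $\Delta_t\to0$ almost surely,
\emph{weakly} so if $\frac1m\sum_{t\leq m}\Delta_t\to0$ almost surely
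\cite{LH11}, and asymptotically optimal \emph{in mean} if $\E\Delta_t\to0$.

Bayes-optimal agents can fail these criteria because they stop exploring
\cite{Ors13}. In the class of computable environments no deterministic
policy is strongly optimal for a computable discount, and none is weakly
optimal for quadratic discount \cite{LH11}. Several agents overcome such
obstacles by an added exploration mechanism. BayesExp is weakly optimal if
the effective horizon grows sublinearly \cite{Lat13}. For bounded horizon,
Inq is strongly optimal \cite{CCH19}. A recent model-free agent is strongly
$\eps$-optimal under a grain of truth condition \cite{KL26}.

Thompson sampling \cite{Tho33,Str00} needs no added mechanism. Ortega and
Braun \cite{OB10} proposed it for general environments, with a new sample in
every cycle, and proved convergence for finite classes under further
assumptions. The version of Leike, Lattimore, Orseau and Hutter
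\cite{LLOH16} keeps each sample until $\Gam$ has dropped by a factor
$\eps_t$, where $\eps_t\downarrow0$. Their main theorem states that this
agent is optimal in mean for every class, discount and sequence $\eps_t$.
They deduce sublinear regret in recoverable environments if the discount is
monotone and the horizon sublinear. They leave open whether the agent is
weakly optimal \cite[Sec.~3.2]{LLOH16}, and they expect that resampling in
every cycle gives strong optimality for suitable discounts
\cite[Sec.~3.3]{LLOH16}. Weak optimality has since been attributed to their
paper \cite[Sec.~1]{CCH19}, but we know of no proof or counterexample.

Weak optimality is a statement about a uniform average of discounted values.
Hutter \cite{Hut06} showed that the relation between these two ways of
weighting time is governed by the ratio $c_t=t\gam_t/\Gam_t$ of the agent's
age $t$ to its quasi-horizon $\Gam_t/\gam_t$. His positive results write one
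kind of value as a mixture of the other. His counterexamples are runs of
rewards that are negligible under one weighting and substantial under the
other. They resemble the runs of mistakes that a wrong sample causes.

\paradot{Contents and main results}
Call the interval between two draws a block. Thompson sampling can fail in
two ways. First, the end of a long block may contain many cycles but hardly
any discount weight. A disagreement between two environments that is too
small ever to be detected can then decide what happens in all these cycles.
Second, there may be so few blocks between $t$ and $2t$ that infinitely
often most of them receive a bad sample. We call a resampling schedule
\emph{shallow} if it excludes the first effect and \emph{fine} if it
excludes the second (Section~\ref{secEx}).

Our main result is that Thompson sampling is weakly optimal in all classes
if and only if its schedule is shallow and fine (Section~\ref{secMain},
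Theorem~\ref{thMain}). For regular discounts this becomes
\[
 \ln\tfrac1{\eps_t}\;\leq\;(\tfrac12+o(1))\ln c_t
 \qquad\mbox{and}\qquad
 \ln\tfrac1{\eps_t}\;=\;O\big(c_t/\ln\ln t\big)
\]
(Corollary~\ref{corReg}). In particular, a sublinear horizon is not enough.

Theorem~\ref{thMain} also settles the other two criteria. It confirms the
expected strong optimality when the quasi-horizon is bounded. It contradicts
the main theorem of \cite{LLOH16}: for geometric and power discounts, the
guarantee of optimality in mean fails for \emph{every} sequence
$\eps_t\downarrow0$. Example~\ref{exGeo} gives a short counterexample and
locates the gap in the published proof. With \emph{constant} $\eps_t$ the
guarantee holds for every discount.

Sections~\ref{secPost} and~\ref{secGap} provide the estimates on the
posterior and the value gap. Sections~\ref{secShallow} and~\ref{secFine}
treat the two conditions, each with a proof of necessity.
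Section~\ref{secReg} uses Hutter's mixture representation to restore the
regret guarantee and extend it to its exact range $\inf_tc_t>0$.

%======================================================================
\section{Example Discounts, Schedules and Environments}\label{secEx}

We begin with the definitions, a table of special cases, and an example that
can be read independently of the later sections.

\paradot{Notation}
Actions and percepts come from finite sets, and $r_t\in[0,1]$. The history
before cycle $t$ is $y_{<t}=a_1e_1\ldots a_{t-1}e_{t-1}$. An environment
$\nu$ specifies probabilities $\nu(e_t|y_{<t}a_t)$ and a policy $\pi$
specifies $\pi(a_t|y_{<t})$, both after every history. We assume $\gam_t>0$
and $\Gam_1<\infty$, and put
\[
 h_t:=\Gam_t/\gam_t,\qquad c_t:=t/h_t,\qquad
 H_t(\eps):=\min\{k:\Gam_{t+k}\leq\eps\Gam_t\}.
\]
Monotonicity of $\gam$ is assumed only in Section~\ref{secReg}. Values are
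\[
 V^\pi_\nu(y_{<t}):=\frac1{\Gam_t}\E^\pi_\nu\Big[\sum_{i\geq t}\gam_ir_i\,\Big|\,y_{<t}\Big],
 \qquad V^*_\nu:=\sup_\pi V^\pi_\nu .
\]
For each $\nu$ we fix a policy $\pi_\nu$ that attains $V^*_\nu$ after every
history. Such a policy exists \cite{LH14}. The class $\M$ is countable and
carries a prior $w$ with $w(\nu)>0$ for all $\nu$. We write $[\cdot]$ for
the indicator of a statement, and $\asymp$ for equality up to constant
factors.

\begin{definition}[Thompson sampling]\label{defTS}
A schedule is a deterministic sequence $1=t_1<t_2<\ldots$ such that, for
some $\theta<1$,
\begin{equation}\label{eqSched}
 \Gam_{t_{n+1}}\;\leq\;\theta\,\Gam_{t_n}\quad\mbox{for all }n.
\end{equation}
Block $n$ is $I_n:=\{t_n,\ldots,t_{n+1}-1\}$ and has length $\ell_n$. In
cycle $t_n$ the agent draws $\rho_n$ from the posterior
$w_n(\nu)\propto w(\nu)\prod_{i<t_n}\nu(e_i|y_{<i}a_i)$. It follows
$\pi_{\rho_n}$ throughout $I_n$.
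\end{definition}

The \emph{standard schedule} for $1>\eps_1\geq\eps_2\geq\ldots>0$ is
$t_{n+1}=t_n+H_{t_n}(\eps_{t_n})$. The agent of \cite{LLOH16} is the case
$\eps_t\to0$.

Let $\pi_T$ be the resulting policy. The symbols $\Prob$ and $\E$ refer to
its interaction with the true $\mu\in\M$, and
\[
 \Delta_t\;:=\;V^*_\mu(y_{<t})-V^{\pi_T}_\mu(y_{<t})\;\in[0,1].
\]
We write $\E_n$ for expectation given
$\F_n:=\sigma(y_{<t_n},\rho_1,\ldots,\rho_{n-1})$. Given $\F_n$, the law of
the future depends only on $y_{<t_n}$. An optimality property holds \emph{in
all classes} if it holds for all alphabets, classes, priors, choices of the
$\pi_\nu$, and $\mu\in\M$. All our counterexamples use two actions $\sa$ and
$\sfb$, no observations besides the reward, and rewards in
$\{0,\frac14,\frac12,\frac34,1\}$. They work however ties are broken.

\begin{definition}[Shallow and fine schedules]\label{defSF}
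For $t\in I_n$ let $u_t:=\Gam_t/\Gam_{t_n}$. The cost of a set
$S\subseteq\mathbb N$ is $\sum_n\max_{t\in S\cap I_n}u_t^2$, where
$\max\emptyset:=0$. A schedule is \emph{shallow} if every set of finite cost
has density zero.

Let $J_j:=\{2^j,\ldots,2^{j+1}-1\}$, and let $N_j(\alpha)$ be the least
number of blocks that together contain at least $\alpha2^j$ cycles of $J_j$.
A schedule is \emph{fine} if for every $\alpha\in(0,1]$ there is a
$q\in(0,1)$ with $\sum_jq^{N_j(\alpha)}<\infty$.
\end{definition}

\paradot{Discounts and schedules}
The table shows whether Thompson sampling with a standard schedule is
optimal in all classes. The entries follow from Section~\ref{secMain}. Here
$\beta>0$, and the formulas for $h_t$ are meant for large $t$. They define
discounts through $\Gam_{t+1}=(1-1/h_t)\Gam_t$.
\[
\begin{array}{l|c|c||c|c}
 \mbox{Discount} & h_t & \eps_t & \mbox{in mean} & \mbox{weakly}\\ \hline\hline
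 \mbox{geometric} & \mbox{constant} & \mbox{constant} & \mbox{yes} & \mbox{yes}\\ \hline
 \mbox{geometric} & \mbox{constant} & (t+1)^{-\beta} & \mbox{no} & \mbox{iff }\beta\leq1/2\\ \hline
 \mbox{subgeometric} & t^s,\ 0<s<1 & (t+1)^{-\beta} & \mbox{no} & \mbox{iff }\beta\leq(1-s)/2\\ \hline
 \mbox{nearly power} & t/(\ln\ln t)^s,\ s>0 & \mbox{constant} & \mbox{yes} & \mbox{iff }s\geq1\\ \hline
 \mbox{power} & \asymp t & \mbox{constant} & \mbox{yes} & \mbox{no}\\ \hline
 \mbox{power} & \asymp t & \to0 & \mbox{no} & \mbox{no}
\end{array}
\]

\paradot{Example environments}
Coins whose biases are square summable cannot be told apart with certainty
\cite{Kak48}. We need this in the following form.

\begin{lemma}[Weak evidence]\label{lemCoin}
Let $\M=\{\mu,\nu\}$ have the uniform prior. Suppose that, on the histories
the agent can generate, $\mu$ and $\nu$ differ only in at most one coin toss
per block, with success probabilities $\frac12-\eta_n$ and $\frac12+\eta_n$
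in block $n$. If $0\leq\eta_n\leq\frac14$ and $\sum_n\eta_n^2<\infty$, then
$\inf_n\Prob[\rho_n=\nu]>0$.
\end{lemma}

\paradot{Proof}
Let $Q_n$ be the likelihood ratio of $\mu$ to $\nu$ on $y_{<t_n}$. A toss in
block $n$ multiplies it by a factor of conditional mean
$1+4\eta_n^2/(\frac14-\eta_n^2)\leq1+22\eta_n^2$. So $\sup_n\E Q_n<\infty$.
By Jensen's inequality,
$\Prob[\rho_n=\nu]=\E\frac1{1+Q_n}\geq\frac1{1+\E Q_n}$.
\qed

\begin{example}[Linear regret under geometric discount]\label{exGeo}\rm
Let $\gam_t=2^{-t}$ and $\eps_t=\frac1{t+1}$, so that
$\ell_n=\lceil\log_2(t_n+1)\rceil\geq\log_2n$. Put $\eta_n:=n^{-2/3}$ and
$s_n:=t_n+\lceil\frac23\ell_n\rceil$. Call the cycles $s_n\leq t<t_{n+1}$
late. The late cycles have density $\frac13$. In blocks $n\geq8$, two
environments $\mu$ and $\nu$ pay as follows, depending on the action
$a_{t_n}$ that opens the block. All other rewards are $0$.
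\[
\begin{array}{c|c|c|c}
 a_{t_n} & \mbox{cycle }t_n & \mbox{late cycle, action }\sa & \mbox{late cycle, action }\sfb\\ \hline
 \sa\ \mbox{ (in both)} & \mbox{Bernoulli}(1/2) & 1 & 1\\
 \sfb\ \mbox{ (in }\mu) & \mbox{Bernoulli}(1/2-\eta_n) & 1/2 & 1\\
 \sfb\ \mbox{ (in }\nu) & \mbox{Bernoulli}(1/2+\eta_n) & 1/2 & 0
\end{array}
\]
Different blocks do not interact. The policy $\pi_\mu$ opens with $\sa$. In
$\nu$, opening with $\sfb$ gains $\eta_n\gam_{t_n}$ and loses less than
$\frac12\Gam_{s_n}=\gam_{s_n}\leq\eta_n\gam_{t_n}$. So $\pi_\nu$ opens with
$\sfb$ and plays $\sa$ in the late cycles.

Neither policy plays a late $\sfb$ after opening with $\sfb$. With the
uniform prior, Lemma~\ref{lemCoin} therefore gives
$\Prob[\rho_n=\nu]\geq p>0$. If $\rho_n=\nu$, the agent receives $\frac12$
in every late cycle, although $1$ is available. Hence
$\E\Delta_t\geq p\cdot\frac12\gam_t/\Gam_t=p/4$ in all late cycles, and the
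agent is neither optimal in mean nor weakly optimal. Its expected total
reward after $m$ cycles is at least $(p/6-o(1))m$ below that of always
playing $\sa$. Moreover $V^*_\mu(y_{<t})$ depends only on $t$, so $\mu$ is
recoverable (Section~\ref{secReg}).

This contradicts \cite[Thm.~4]{LLOH16} and the regret guarantee for Thompson
sampling derived from it. The proof there conditions on a history that ends
inside a block, and still treats the current sample as distributed according
to the posterior at the start of the block. But the actions already taken
carry information about the sample. Here, after an opening $\sfb$, the
conditional probability of $\rho_n=\mu$ is zero.
\end{example}

%======================================================================
\section{Posterior Distribution}\label{secPost}

We show that environments which keep positive posterior weight have square
summable distances from $\mu$, under each other's optimal policies. We use
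two classical facts.
\begin{itemize}
\item[(F1)] A nonnegative supermartingale $(Z_n)$ satisfies
$\Prob[\sup_nZ_n\geq\delta]\leq\E Z_1/\delta$. Almost surely it converges
and $\sum_n(Z_{n+1}-Z_n)^2<\infty$. The last claim is Austin's theorem for
$L^1$-bounded martingales \cite{Aus66}, combined with the Doob decomposition.
\item[(F2)] If $Y_n\in[0,1]$ is $\mathcal G_{n+1}$-measurable for a
filtration $(\mathcal G_n)$, then almost surely $\sum_nY_n$ and
$\sum_n\E[Y_n|\mathcal G_n]$ are both finite or both infinite (L\'evy's form
of the Borel--Cantelli lemma, see \cite{Fre73}).
\end{itemize}

\begin{definition}[Distance over $k$ blocks]
For $\nu,\sigma\in\M$, let $D_{nk}(\nu,\sigma)$ be the total variation
distance between the laws of $y_{<t_{n+k}}$ in $\mu$ and in $\nu$, when
$\pi_\sigma$ is followed from $y_{<t_n}$ on.
\end{definition}

\begin{lemma}[Surviving environments]\label{lemPost}
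Almost surely:
\begin{itemize}
\item[(i)] $w_n$ converges in $\ell^1$ to a distribution $w_\infty$ with
$w_\infty(\mu)>0$.
\item[(ii)] $\sum_nD_{nk}(\nu,\sigma)^2<\infty$ for all $k$ and all
$\nu,\sigma$ with $w_\infty(\nu)>0$ and $w_\infty(\sigma)>0$.
\end{itemize}
\end{lemma}

We say that $\nu$ \emph{survives} if $w_\infty(\nu)>0$. The reason for (ii)
is that a surviving $\sigma$ is regularly drawn $k$ times in a row. Each such
streak tests $\nu$ against $\mu$, and a surviving $\nu$ can absorb only a
finite amount of evidence.

\paradot{Proof}
(i) The ratio
$Z^\nu_n:=\prod_{i<t_n}\nu(e_i|y_{<i}a_i)/\mu(e_i|y_{<i}a_i)$ is a
nonnegative supermartingale, so it converges. For finite $F\subseteq\M$, the
sum $\sum_{\nu\notin F}w(\nu)Z^\nu_n$ is one as well, with initial value
$w(\M\setminus F)$. By (F1) its supremum over $n$ decreases to $0$ almost
surely as $F\uparrow\M$. Hence the vector $(w(\nu)Z^\nu_n)_\nu$ converges in
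$\ell^1$. Its $\mu$-coordinate is constantly $w(\mu)$, and normalizing gives
(i). We also see that $\nu$ survives if and only if $\lim_nZ^\nu_n>0$.

(ii) Fix $k,\nu,\sigma$. Let $R_n$ be the product of the ratios $\nu/\mu$
over the cycles $t_n\leq i<t_{n+k}$, so that $Z^\nu_{n+k}=R_nZ^\nu_n$. Let
$C_n$ be the event that $w_{n+i}(\sigma)<\frac12w_n(\sigma)$ for some
$0<i<k$. Put $Y_n:=1$ on $C_n$ and $Y_n:=(1-R_n)_+^2$ otherwise. Then
\[
 D_{nk}(\nu,\sigma)^2\;=\;\big(\E^{\pi_\sigma}_\mu[(1-R_n)_+|y_{<t_n}]\big)^2
 \;\leq\;\E^{\pi_\sigma}_\mu[Y_n|y_{<t_n}].
\]
Consider a continuation of $y_{<t_n}$ over $k$ blocks that lies outside
$C_n$. The agent can produce it by drawing $\sigma$ every time. So its
conditional probability under $\Prob$ is at least $(\frac12w_n(\sigma))^k$
times its probability under $\pi_\sigma$. The same holds for a continuation
in $C_n$ that is cut off at the first $t_{n+i}$ with
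$w_{n+i}(\sigma)<\frac12w_n(\sigma)$. Summing over both kinds gives
\begin{equation}\label{eqDY}
 (\tfrac12w_n(\sigma))^k\,D_{nk}(\nu,\sigma)^2\;\leq\;\E_nY_n .
\end{equation}
If $\sigma$ survives, only finitely many $C_n$ occur. If $\nu$ survives, then
$\sum_n(1-R_n)^2=\sum_n(Z^\nu_{n+k}-Z^\nu_n)^2/(Z^\nu_n)^2<\infty$ by (F1).
So $\sum_nY_n<\infty$ almost surely on the event that both survive. Since
$Y_n$ is $\F_{n+k}$-measurable, (F2) applies to each residue class of $n$
modulo $k$, and gives $\sum_n\E_nY_n<\infty$ on this event. Now use
(\ref{eqDY}). There are only countably many triples $k,\nu,\sigma$.
\qed

%======================================================================
\section{Value Gap}\label{secGap}

Next we turn these distances into a bound on the gap that is to be expected
at the start of a block.

\begin{definition}[Predicted gap]
For $t\in I_n$ let $\bar\Delta_t:=\E_n\Delta_t$. Also let
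$d_{nk}(\sigma):=D_{nk}(\sigma,\mu)+D_{nk}(\sigma,\sigma)$.
\end{definition}

By Lemma~\ref{lemPost}, $\sum_nd_{nk}(\sigma)^2<\infty$ for every surviving
$\sigma$.

\begin{lemma}[Bound on the predicted gap]\label{lemGap}
For every schedule, $\Delta_{t_n}\to0$ almost surely. Furthermore there are
random variables $\zeta_n\to0$ almost surely such that, for all $k\geq1$ and
$t\in I_n$,
\begin{equation}\label{eqGap}
 \bar\Delta_t\;\leq\;\sum_\sigma w_\infty(\sigma)
 \min\Big\{1,\frac{d_{nk}(\sigma)}{u_t}\Big\}+2\theta^{k-1}+\zeta_n .
\end{equation}
\end{lemma}

So the agent is always optimal along its resampling times. Inside a block,
the normalization of the value magnifies errors by $1/u_t$. The proof slices
the discounted gap into the losses of single blocks.

\paradot{Proof}
Define the loss of action $a_i$ by
\[
 g_i\;:=\;\Gam_iV^*_\mu(y_{<i})-
 \E_\mu\big[\gam_ir_i+\Gam_{i+1}V^*_\mu(y_{<i+1})\,\big|\,y_{<i}a_i\big]\;\geq\;0 .
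\]
The usual telescoping argument (cf.\ \cite{KL02}) gives, for every policy
$\pi$,
\begin{equation}\label{eqTele}
 \E^\pi_\mu\Big[\sum_{i\geq t}g_i\,\Big|\,y_{<t}\Big]
 \;=\;\Gam_t\,(V^*_\mu-V^\pi_\mu)(y_{<t})\;\leq\;\Gam_t .
\end{equation}
As in \cite{LLOH16}, we compare $\mu$ and $\sigma$ under both optimal
policies. At $y_{<t_n}$ we have
$V^{\pi_\mu}_\sigma\leq V^{\pi_\sigma}_\sigma$, and hence
\begin{equation}\label{eqSand}
 V^*_\mu-V^{\pi_\sigma}_\mu
 \;\leq\;(V^{\pi_\mu}_\mu-V^{\pi_\mu}_\sigma)+(V^{\pi_\sigma}_\sigma-V^{\pi_\sigma}_\mu)
 \;\leq\;d_{nk}(\sigma)+2\Gam_{t_{n+k}}/\Gam_{t_n}.
\end{equation}
For $t\in I_n$ let $f_t:=\Gam_t^{-1}\E_n\sum_{i=t}^{t_{n+1}-1}g_i\in[0,1]$.
Given $\F_n$ and $\rho_n=\sigma$, the sum has expectation at most $\Gam_t$ by
(\ref{eqTele}). By (\ref{eqTele}) at $t_n$, (\ref{eqSand}) and $g_i\geq0$,
this expectation is also at most
$\Gam_{t_n}d_{nk}(\sigma)+2\Gam_{t_{n+k}}$. Since
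$\Gam_{t_{n+k}}\leq\theta^{k-1}\Gam_t$, we get
\begin{equation}\label{eqf}
 f_t\;\leq\;\sum_\sigma w_\infty(\sigma)\min\Big\{1,\frac{d_{nk}(\sigma)}{u_t}\Big\}
 +2\theta^{k-1}+\|w_n-w_\infty\|_1 .
\end{equation}
For $t=t_n$ we have $u_t=1$, and the sum tends to $0$ by dominated
convergence. As $k$ is arbitrary, $f_{t_n}\to0$ almost surely.

Splitting (\ref{eqTele}) for $\pi_T$ into blocks and using (\ref{eqSched})
gives
\[
 \bar\Delta_t\;=\;f_t+\sum_{m>n}\frac{\Gam_{t_m}}{\Gam_t}\,\E_nf_{t_m}
 \;\leq\;f_t+\zeta'_n,\qquad
 \zeta'_n:=\frac1{1-\theta}\,\E_n\sup_{m>n}f_{t_m}.
\]
The sequence $\zeta'_n$ is a nonnegative supermartingale whose mean tends to
$0$, so $\zeta'_n\to0$ almost surely. Therefore
$\Delta_{t_n}=\bar\Delta_{t_n}\to0$, and (\ref{eqf}) gives (\ref{eqGap}) with
$\zeta_n:=\zeta'_n+\|w_n-w_\infty\|_1$.
\qed

%======================================================================
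\section{Shallow Schedules Imply Small Predicted Gap}\label{secShallow}

We now determine when the magnification by $1/u_t$ is harmless.

\begin{theorem}[Small predicted gap]\label{thShallow}
(i) If the schedule is shallow, then
$\frac1m\sum_{t\leq m}\bar\Delta_t\to0$ almost surely.
(ii) If $\inf_tu_t>0$, then $\E\Delta_t\to0$.
\end{theorem}

A standard schedule with constant $\eps_t=\eps$ has $u_t>\eps$, so (ii)
applies to it for every discount. It is also shallow, since all its sets of
finite cost are finite.

\paradot{Proof}
Fix an outcome for which Lemmas~\ref{lemPost} and~\ref{lemGap} hold, and let
$n(t)$ be the index of the block containing $t$.

(i) Let $\sigma$ survive, and fix $k$ and $M>0$. The set
$S:=\{t:u_t\leq Md_{n(t)k}(\sigma)\}$ has cost at most
$M^2\sum_nd_{nk}(\sigma)^2<\infty$, so it has density zero. Outside $S$ the
minimum in (\ref{eqGap}) is below $1/M$. As $M$ is arbitrary, the average of
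this minimum over $t\leq m$ tends to $0$. Dominated convergence in $\sigma$
gives $\limsup_m\frac1m\sum_{t\leq m}\bar\Delta_t\leq2\theta^{k-1}$ for every
$k$.

(ii) For surviving $\sigma$ the minimum itself now tends to $0$. Hence
$\bar\Delta_t\to0$ almost surely, and $\E\Delta_t=\E\bar\Delta_t\to0$.
\qed

Neither condition can be weakened, because the mechanism of
Example~\ref{exGeo} can be placed on any set of finite cost.

\begin{proposition}[Large gap on a set of finite cost]\label{propDeep}
For every schedule and every set $S$ of finite cost there are a class
$\{\mu,\nu\}$ with uniform prior and a $p>0$ such that $\E\Delta_t\geq p$ for
all but finitely many $t\in S$.
\end{proposition}

The idea is to hide a large reward behind a door that only $\pi_\nu$ walks up
to, and that only $\pi_\mu$ would open.

\paradot{Proof}
For blocks that meet $S$ let $s_n:=\min(S\cap I_n)$ and $\eta_n:=3u_{s_n}$.
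Then $\sum_n\eta_n^2<\infty$. Call such a block special if
$\eta_n\leq\frac14$. This excludes only finitely many of them, and it implies
$s_n>t_n$.

Outside special blocks the reward is $\frac14$. In the first cycle of a
special block a coin is tossed. It fixes the reward for the whole block, at
$\frac34$ on success and $\frac14$ otherwise. The coin is fair if
$a_{t_n}=\sa$. If $a_{t_n}=\sfb$, its success probability is
$\frac12-\eta_n$ in $\mu$ and $\frac12+\eta_n$ in $\nu$. There is one
exception to these rules. If $a_{t_n}=\sfb$ in a special block and $a_t=\sfb$
for some $s_n\leq t<t_{n+1}$, then all rewards from cycle $t$ on, forever,
are $1$ in $\mu$ and $0$ in $\nu$.

The policy $\pi_\nu$ opens special blocks with $\sfb$ and never triggers the
exception. In $\mu$, opening with $\sfb$ gains at most $\Gam_{s_n}$ from
cycle $s_n$ on. Before that cycle it loses
\[
 \tfrac12\eta_n(\Gam_{t_n}-\Gam_{s_n})\;=\;\tfrac32(1-u_{s_n})\Gam_{s_n}\;>\;\Gam_{s_n},
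\]
since $u_{s_n}\leq\frac1{12}$. So $\pi_\mu$ opens with $\sa$, and the agent
never triggers the exception. Thus $V^{\pi_T}_\mu\leq\frac34$ throughout, and
Lemma~\ref{lemCoin} applies. If $I_n$ is special and $\rho_n=\nu$, then
$V^*_\mu(y_{<t})=1$ for all $t\in S\cap I_n$. For these $t$ we get
$\E\Delta_t\geq\frac14\inf_n\Prob[\rho_n=\nu]>0$.
\qed

%======================================================================
\section{Fine Schedules Imply Small Actual Gap}\label{secFine}

To pass from $\bar\Delta_t$ to $\Delta_t$ we need a strong law of large
numbers in which each block is a single trial, weighted by its length.

\begin{theorem}[Predicted implies actual average gap]\label{thFine}
Assume the schedule is fine. If $\frac1m\sum_{t\leq m}\bar\Delta_t\to0$
almost surely, then $\frac1m\sum_{t\leq m}\Delta_t\to0$ almost surely.
\end{theorem}

If $J_j$ consists of $N$ blocks of similar length, a fixed fraction of them
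goes wrong with probability exponentially small in $N$. These probabilities
become summable in $j$ once $N$ is of order $\ln j\asymp\ln\ln t$. Such
iterated logarithms are familiar from strong laws for weighted averages
\cite{Azu67}, and the supermartingale below is standard \cite{Fre73}.

\paradot{Proof}
A sequence in $[0,1]$ has Ces\`aro limit $0$ if and only if its averages over
$J_j$ tend to $0$. Fix $\alpha$, take $q$ from Definition~\ref{defSF}, and
put $\lambda:=\ln\frac1q$. For large $j$ we have $N:=N_j(\alpha)\geq2$.

The $N-1$ largest pieces $I_n\cap J_j$ contain fewer than $\alpha2^j$ cycles
in total. So each other piece has at most $b:=\alpha2^j/(N-1)$ cycles. For
these other pieces let $Y_n:=\frac1b\sum_{t\in I_n\cap J_j}\Delta_t$. It lies
in $[0,1]$ and is $\F_{n+1}$-measurable. By convexity,
$\E_ne^{\lambda Y_n}\leq\exp((e^\lambda-1)\E_nY_n)$. Hence
\[
 \E\exp\Big(\lambda\sum_nY_n-(e^\lambda-1)\sum_n\E_nY_n\Big)\;\leq\;1 .
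\]
By Markov's inequality the exponent is below $\lambda(N-1)$ with probability
at least $1-q^{N-1}$. In that case, multiplying by $b/\lambda$ and adding the
largest pieces gives
\[
 2^{-j}\sum_{t\in J_j}\Delta_t\;\leq\;
 \frac{e^\lambda-1}\lambda\,2^{-j}\sum_{t\in J_j}\bar\Delta_t+2\alpha .
\]
By the Borel--Cantelli lemma this holds almost surely for all large $j$. Let
$j\to\infty$, and then let $\alpha\to0$ along a sequence.
\qed

The condition is again necessary. The same construction also limits strong
optimality.

\begin{proposition}[Runs of bad samples]\label{propCoarse}
(i) If the schedule is not fine, there are a countable class of deterministic
environments, a prior, and a $\mu$ in the class such that
$\limsup_m\frac1m\sum_{t\leq m}\Delta_t>0$ almost surely.
(ii) If $\ell_n\geq2$ for infinitely many $n$, there are such a class, prior
and $\mu$ with $\limsup_t\Delta_t>0$ almost surely.
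\end{proposition}

We use environments that promise a high reward behind a combination lock, as
in \cite{LH11}. Part (ii) adapts the example in \cite[Sec.~3.3]{LLOH16}. For
(i) we take so many different combinations that trying one refutes almost
nothing. The probability of a bad sample can then decrease as slowly as we
like.

\paradot{Proof}
\emph{Locks.} Some blocks will be declared special. In each of them a
nonempty proper initial segment will be declared code cycles. In cycle
$t\in I_n$ the true environment $\mu$ pays
\[
 r_t\;=\;\tfrac14\big([t\mbox{ is a code cycle or }a_t=\sa]
 +[a_{t_{n-1}}=\sa]+[a_{t_n-1}=\sa]\big).
\]
The last two terms refer to the first and last action of the previous block,
and are read as $1$ if $n=1$.

A \emph{lock} is an environment that assigns code words in $\{\sa,\sfb\}^*$
to some special blocks. It agrees with $\mu$ until the actions in the code
cycles of a block spell its word for that block. It is then open, and pays
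$[a_t=\sfb]$ in all later cycles. This differs from the reward of $\mu$ in
the very next cycle, which belongs to the same block.

Our classes consist of $\mu$ and locks. At a resampling time the open locks
have posterior weight $0$. All other environments have likelihood $1$, so
their posterior weight is at least their prior weight.

Let $I_n$ be special. Call it \emph{wasted} if $\rho_n$ has a code word for
it. Rewards in the code cycles do not depend on the actions in $I_n$, and a
closed lock pays at most $\frac34$. So in a wasted block the agent spells the
word and then plays $\sfb$ to the end of the block. In a special block that
is not wasted, it plays $\sa$ in the first cycle and in all non-code cycles.
Indeed, replacing $\sfb$ by $\sa$ there raises some reward of $\rho_n$ and
lowers none.

Consequently, a $\sfb$ in the first cycle or in a non-code cycle of a special
block $I_n$ shows that the block is wasted. Let $t\in I_n$ be any later
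non-code cycle. From $t$ on, always playing $\sa$ earns at least as much in
$\mu$ as the agent does in every cycle. It earns at least $\frac14$ more in
each of the cycles $t,\ldots,t_{n+2}-1$. Therefore
\begin{equation}\label{eqWaste}
 \Delta_t\;\geq\;\frac{\Gam_t-\Gam_{t_{n+2}}}{4\Gam_t}\;\geq\;\frac{1-\theta}4 .
\end{equation}

(i) Choose $\alpha$ such that $N_j:=N_j(\alpha)$ satisfies
$\sum_jq^{N_j}=\infty$ for all $q\in(0,1)$. We first find a set $K$ of
indices with the following properties:
\begin{itemize}
\item $j\geq5$, $N_j\leq j$ and $\alpha2^j>j(j+1)$ for all $j\in K$;
\item no block meets two of the sets $J_j$ with $j\in K$;
\item $\sum_{j\in K}q^{N_j}=\infty$ for all $q\in(0,1)$.
\end{itemize}
If $\liminf_jN_j<\infty$, take a sufficiently sparse sequence on which $N_j$
is constant. Otherwise, for large $j$ no block contains $J_j$, so no block
meets two sets $J_j$ with large indices of equal parity. Dropping finitely
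many indices, and those with $N_j>j$, changes each sum by a finite amount.
One of the two remaining parity classes has a divergent sum for arbitrarily
small $q$, hence for all $q$. Take this class as $K$.

Next choose strictly decreasing $p_j\leq\frac14$, for $j\in K$, with
$p_j\to0$ and $\sum_{j\in K}p_j^{N_j}=\infty$. To do so, split $K$ into
consecutive finite parts $K_1,K_2,\ldots$ with
$\sum_{j\in K_i}2^{-(i+2)N_j}\geq1$, and pick $p_j\in(2^{-i-2},2^{-i-1}]$ on
$K_i$.

For $j\in K$ take $N_j$ blocks that cover at least $\alpha2^j$ cycles of
$J_j$. Let $\mathcal B_j$ consist of those among them that are longer than
$j$. These are the special blocks, and their first $j$ cycles are the code
cycles. For $m\in K$ let $\mathcal P_m$ be the finite set of all locks that
have a word for each block in $\bigcup_{j\leq m}\mathcal B_j$ and for no
other. Spread prior weight $2(p_m-p_{m'})$ uniformly over $\mathcal P_m$,
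where $m'$ is the successor of $m$ in $K$. The remaining weight, at least
$\frac12$, goes to $\mu$.

Any action sequence opens at most a fraction $\sum_{j\geq5}j2^{-j}=\frac38$
of each $\mathcal P_m$. The sets $\mathcal P_m$ with $m\geq j$ have total
prior weight $2p_j$. So, whatever the past, each block in $\mathcal B_j$ is
wasted with probability at least $p_j$. All blocks in $\mathcal B_j$ are then
wasted with conditional probability at least $p_j^{N_j}$. By (F2), almost
surely this happens for infinitely many $j\in K$. For each such $j$,
inequality (\ref{eqWaste}) holds in at least $\alpha2^j-j(j+1)$ cycles of
$J_j$. Hence $\limsup_m\frac1m\sum_{t\leq m}\Delta_t\geq\alpha(1-\theta)/8$.

(ii) Let all blocks with $\ell_n\geq2$ be special, with one code cycle each.
Let the lock $\nu_i$ have the word $\sfb$ for the $i$th and all later special
blocks. Take $\M=\{\mu,\nu_1,\nu_2,\ldots\}$ with any prior. While $\nu_i$ is
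closed, it is drawn with probability at least $w(\nu_i)$ in every block. So
almost surely every $\nu_i$ is eventually opened. Thus infinitely many
special blocks begin with $\sfb$, and (\ref{eqWaste}) holds in their second
cycles.
\qed

%======================================================================
\section{Exact Conditions for Asymptotic Optimality}\label{secMain}

The bounds of the last two sections match, which gives the main result.

\begin{theorem}[Asymptotic optimality of Thompson sampling]\label{thMain}
For every positive summable discount and every schedule, Thompson sampling is
\begin{itemize}
\item[(i)] weakly asymptotically optimal in all classes if and only if the
schedule is shallow and fine;
\item[(ii)] asymptotically optimal in mean in all classes if and only if
$\inf_tu_t>0$;
\item[(iii)] strongly asymptotically optimal in all classes if and only if
$\ell_n=1$ for all but finitely many $n$.
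\end{itemize}
\end{theorem}

\paradot{Proof}
(i) Sufficiency follows from Theorems~\ref{thShallow}(i) and~\ref{thFine}. If
the schedule is not fine, use Proposition~\ref{propCoarse}(i). If it is not
shallow, apply Proposition~\ref{propDeep} to a set of finite cost and
positive upper density. Then $\E\frac1m\sum_{t\leq m}\Delta_t\not\to0$. By
bounded convergence this excludes almost sure convergence to $0$.

(ii) Sufficiency is Theorem~\ref{thShallow}(ii). If $\inf_tu_t=0$, there is
an infinite set of finite cost, and Proposition~\ref{propDeep} applies.

(iii) Sufficiency is the first claim of Lemma~\ref{lemGap}. Necessity is
Proposition~\ref{propCoarse}(ii).
\qed

We note three consequences. First, for power discounts
$\Gam_{2^j}/\Gam_{2^{j+1}}$ is bounded. By (\ref{eqSched}) so is $N_j(1)$,
and no schedule is fine. Second, suppose $\inf_t\Gam_{t+1}/\Gam_t>0$, as for
all discounts in the table. In a standard schedule the last cycle $t$ of
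block $n$ has $u_t\leq\eps_{t_n}\Gam_t/\Gam_{t+1}$. So the condition in (ii)
holds exactly if $\eps_t$ does \emph{not} tend to zero. Third, if $h_t$ is
bounded, then $t_n=n$ satisfies (\ref{eqSched}). Resampling in every cycle is
then strongly optimal, as expected in \cite[Sec.~3.3]{LLOH16}.

For regular discounts, part (i) can be read off from Hutter's ratio $c_t$.

\begin{corollary}[Regular discounts]\label{corReg}
Consider a standard schedule. Let $L_t:=\ln\frac1{\eps_t}$ and
$\kappa_t:=c_t/L_t$. Assume that $L_{2t}/L_t\to1$, and that $h_t$ and
$\kappa_t$ are eventually nondecreasing. Then Thompson sampling is weakly
asymptotically optimal in all classes if and only if
\[
 \liminf_t\frac{\kappa_t}{\ln\ln t}>0
 \qquad\mbox{and}\qquad
 \liminf_t\frac{\ln c_t}{L_t}\geq2 .
\]
\end{corollary}

There are about $\kappa_t$ blocks between $t$ and $2t$, which explains the
first condition. Their ends together cost about $\kappa_t\eps_t^2$, which
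explains the second.

\paradot{Proof}
All estimates are for large times. Both $h_t$ and $c_t=\kappa_tL_t$ are
nondecreasing and their product is $t$. So each at most doubles when $t$
doubles. Since $h_t$ is bounded away from $1$, we have
$\ln(\Gam_t/\Gam_{t+1})=-\ln(1-1/h_t)\asymp1/h_t$. Hence
\begin{equation}\label{eqClock}
 \ln(\Gam_s/\Gam_t)\;\asymp\;(t-s)/h_s\quad\mbox{for }s<t\leq2s .
\end{equation}
Write $L:=L_{2^j}$ and $\kappa:=\kappa_{2^j}$. Each block inside $J_j$ lowers
$\ln\Gam$ by at least $L$, so $N_j(1)\leq2+O(\kappa)$. If $\kappa_t$ is
bounded, the schedule is not fine and the first condition fails, as claimed.

So let $\kappa_t\to\infty$. Then (\ref{eqClock}) gives $t_{n+1}\leq2t_n$ and
$\ell_n\asymp h_{t_n}L_{t_n}$. Blocks meeting $J_j$ therefore have length
$\asymp2^j/\kappa$, and $N_j(\alpha)\asymp\kappa$ for each fixed $\alpha$.
Thus the schedule is fine if and only if $\sum_jq^{\kappa_{2^j}}<\infty$ for
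some $q$. The terms are nonincreasing, so convergence forces
$jq^{\kappa_{2^j}}\to0$, and hence $\liminf_j\kappa_{2^j}/\ln j>0$.
Conversely, this bound gives convergence for small $q$. So being fine is
equivalent to the first condition.

It remains to show that being shallow is equivalent to the second condition.
If $L_t$ is bounded, both hold. Let $L_t\to\infty$. As $\ln L=o(L)$, the
second condition says $\liminf_j(\ln\kappa)/L\geq2$. For $t\in I_n$ let
$x_t:=(t_{n+1}-t)/\ell_n$. We have
$\ln(\Gam_{t_n}/\Gam_{t_{n+1}})=L_{t_n}+O(1)$. By (\ref{eqClock}) there are
constants $0<A\leq B$ such that, uniformly over the blocks meeting $J_j$,
\begin{equation}\label{eqDepth}
 (1-Bx_t-o(1))L\;\leq\;\ln(1/u_t)\;\leq\;(1-Ax_t+o(1))L .
\end{equation}

Assume the second condition. Let $S$ have finite cost, and fix $x>0$. By
(\ref{eqDepth}), at most $O(e^{2(1-Ax+o(1))L})=o(\kappa)$ of the blocks
meeting $J_j$ contain a $t\in S$ with $x_t\geq x$. They cover $o(2^j)$
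cycles. Of every other block, $S$ contains at most a fraction $x$. So
$|S\cap J_j|\leq(x+o(1))2^j$, and $S$ has density zero.

If the second condition fails, there is an $x\in(0,1)$ with
$\ln\kappa\leq(2-3Bx)L$ for infinitely many $j$. For these $j$, let $S_j$
consist of the cycles with $x_t\leq x$ in the blocks inside $J_j$. Since
$\ell_n\to\infty$, we have $|S_j|\sim x2^j$. By (\ref{eqDepth}) the cost of
$S_j$ is at most $O(\kappa)e^{-2(1-Bx-o(1))L}\leq e^{-(Bx-o(1))L}$, which
tends to $0$. The union of a sufficiently sparse subsequence of the $S_j$ has
finite cost and positive upper density.
\qed

%======================================================================
\section{Discounted Implies Average Optimality}\label{secReg}

Finally we pass from discounted values to undiscounted reward. Following
\cite[Sec.~4]{LLOH16}, define the regret and call $\mu$ \emph{recoverable} by
\[
 \mathrm{Reg}_m(\pi):=\max_{\pi'}\E^{\pi'}_\mu\sum_{t\leq m}r_t-\E^\pi_\mu\sum_{t\leq m}r_t,
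\]
\[
 \omega_t:=\sup_{\pi,\pi'}\big|\E^\pi_\mu V^*_\mu(y_{<t})-\E^{\pi'}_\mu V^*_\mu(y_{<t})\big|\;\to\;0 .
\]
For monotone discounts with $H_t(\eps)=o(t)$ for all $\eps$, optimality in
mean implies sublinear regret in recoverable environments
\cite[Thm.~11]{LLOH16}. That implication is not affected by
Example~\ref{exGeo}. It is remarked there that it can fail for linearly
growing horizons. In fact it holds for all power discounts.

\begin{theorem}[Discounted implies average optimality]\label{thReg}
Assume monotone $\gam$ with $\inf_tc_t>0$, and let $\mu$ be recoverable. If a
policy $\pi$ satisfies
$\delta_t:=\E^\pi_\mu(V^*_\mu-V^\pi_\mu)(y_{<t})\to0$, then
$\mathrm{Reg}_m(\pi)=o(m)$. In particular, Thompson sampling with constant
$\eps_t$ has sublinear regret in every recoverable $\mu\in\M$.
\end{theorem}

We use the representation of a sum of rewards as a mixture of discounted
values from \cite[Thm.~17]{Hut06}, as does \cite{LLOH16}. It leaves a tail
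term of weight about $h_m$, and the trivial bound on this term requires a
sublinear horizon. But the comparison policy is free after cycle $m$. If it
continues optimally, recoverability controls the tail as well.

\paradot{Proof}
Fix $m$. Let $\pi'$ attain the maximum in $\mathrm{Reg}_m$ and follow
$\pi_\mu$ after cycle $m$. Put $x_t:=\E^{\pi'}_\mu r_t-\E^\pi_\mu r_t$ and
\[
 X_t\;:=\;\frac1{\Gam_t}\sum_{i\geq t}\gam_ix_i
 \;=\;\E^{\pi'}_\mu V^{\pi'}_\mu(y_{<t})-\E^\pi_\mu V^\pi_\mu(y_{<t}).
\]
Then $X_t\leq\omega_t+\delta_t$ for all $t$. Since $\pi'$ is optimal from
cycle $m+1$ on, also $X_{m+1}\geq-\omega_{m+1}$. Summing the identity
$x_t=h_tX_t-(h_t-1)X_{t+1}$ gives
\[
 \mathrm{Reg}_m(\pi)\;=\;\sum_{t\leq m}b_tX_t-(h_m-1)X_{m+1}
 \;\leq\;\sum_{t\leq m}b_t(\omega_t+\delta_t)+h_m\omega_{m+1},
\]
where $b_1:=h_1$ and
$b_t:=h_t-h_{t-1}+1=\Gam_t(1/\gam_t-1/\gam_{t-1})\geq0$. We have $h_m=O(m)$
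and $\sum_{t\leq m}b_t=m+h_m-1=O(m)$. As $\omega_t+\delta_t\to0$, the bound
is $o(m)$.
\qed

Beyond this range even complete knowledge of the environment does not help.

\begin{proposition}[Linear regret for longer horizons]\label{propReg}
For every monotone $\gam$ with $\inf_tc_t=0$ there is a recoverable $\mu$
with $\limsup_m\mathrm{Reg}_m(\pi_\mu)/m\geq\frac12$.
\end{proposition}

Note that $\pi_\mu$ is Thompson sampling for the class $\{\mu\}$. We offer
the agent the runs of \cite[Prop.~18]{Hut06}, and tempt it away from each by
a later run of slightly larger weight.

\paradot{Proof}
We choose $k_1<m_1<k_2<m_2<\ldots$ recursively. Take $k_n$ with
$c_{k_n}\leq\frac1{n+3}$. Then
$A_n:=\Gam_{k_n}-\Gam_{2k_n}\leq c_{k_n}\Gam_{k_n}<\Gam_{2k_n}$. So there is
a least $m_n>2k_n$ with $B_n:=\Gam_{2k_n}-\Gam_{m_n}>A_n$. Monotonicity gives
$B_n\leq2A_n$.

Action $\sa$ in cycle $k_n$ yields reward $1$ in the cycles
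$k_n\leq t<2k_n$. Action $\sfb$ yields reward $1$ in the cycles
$2k_n\leq t<m_n$. All other rewards are $0$. The value $V^*_\mu(y_{<t})$ can
depend on the history only if $k_n<t<m_n$ for some $n$. It then varies by at
most $B_n/\Gam_{m_n}\leq2c_{k_n}/(1-3c_{k_n})\to0$. So $\mu$ is recoverable.

The policy $\pi_\mu$ takes $\sfb$ in every cycle $k_n$. Changing only its
action in cycle $k_n$ shows $\mathrm{Reg}_{2k_n-1}(\pi_\mu)\geq k_n$.
\qed

%======================================================================
\section{Discussion}\label{secDisc}

We determined exactly when Thompson sampling is weakly optimal, strongly
optimal, or optimal in mean in all countable classes. Longer commitment to a
sample is not safer. Long experiments arise anyway, from drawing the same
environment several times in a row. The agent also needs changes of sample
while a block still carries discount weight, so that one environment's policy
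is tried in the situations another one has created.

We therefore recommend resampling whenever $\Gam_t$ has halved, which is once
per effective horizon in the sense of \cite{Hut06}. A comparable rate, with
random resampling times, is used for finite MDPs in \cite{XDV22}. This agent
is optimal in mean for every discount. For monotone discounts it has
sublinear regret in all recoverable environments exactly if $h_t=O(t)$. For
regular discounts it is weakly optimal exactly if $h_t=O(t/\ln\ln t)$.
Arguments that use only the conclusion of \cite[Thm.~4]{LLOH16} are valid for
this agent.

Our necessity results concern guarantees for all classes and priors. A
particular class, such as that of all computable environments, may need less.
We have also not treated schedules that depend on the history, or that are
denser than (\ref{eqSched}) allows, such as resampling in every cycle under
an unbounded horizon.

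\begin{small}
\begin{thebibliography}{LLOH16}\setlength{\itemsep}{0pt}

\bibitem[Aus66]{Aus66} D.~G. Austin. A sample function property of
martingales. \emph{Ann. Math. Statist.}, 37:1396--1397, 1966.

\bibitem[Azu67]{Azu67} K.~Azuma. Weighted sums of certain dependent random
variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[CCH19]{CCH19} M.~K. Cohen, E.~Catt, and M.~Hutter. A strongly
asymptotically optimal agent in general environments. In \emph{Proc. IJCAI},
2019. arXiv:1903.01021.

\bibitem[Fre73]{Fre73} D.~Freedman. Another note on the Borel--Cantelli lemma
and the strong law, with the Poisson approximation as a by-product.
\emph{Ann. Probab.}, 1:910--925, 1973.

\bibitem[Hut05]{Hut05} M.~Hutter. \emph{Universal Artificial Intelligence}.
Springer, 2005.

\bibitem[Hut06]{Hut06} M.~Hutter. General discounting versus average reward.
Technical Report IDSIA-11-06; also in \emph{Proc. ALT}, 2006.

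\bibitem[Kak48]{Kak48} S.~Kakutani. On equivalence of infinite product
measures. \emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[KL02]{KL02} S.~Kakade and J.~Langford. Approximately optimal
approximate reinforcement learning. In \emph{Proc. ICML}, 2002.

\bibitem[KL26]{KL26} Y.~Kim and J.~Lee. A model-free universal AI.
arXiv:2602.23242, 2026.

\bibitem[Lat13]{Lat13} T.~Lattimore. \emph{Theory of General Reinforcement
Learning}. PhD thesis, Australian National University, 2013.

\bibitem[LH11]{LH11} T.~Lattimore and M.~Hutter. Asymptotically optimal
agents. In \emph{Proc. ALT}, 2011. arXiv:1107.5537.

\bibitem[LH14]{LH14} T.~Lattimore and M.~Hutter. General time consistent
discounting. \emph{Theoret. Comput. Sci.}, 519:140--154, 2014.

\bibitem[LLOH16]{LLOH16} J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter.
Thompson sampling is asymptotically optimal in general environments. In
\emph{Proc. UAI}, 2016. arXiv:1602.07905.

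\bibitem[OB10]{OB10} P.~A. Ortega and D.~A. Braun. A minimum relative entropy
principle for learning and acting. \emph{J. Artif. Intell. Res.},
38:475--511, 2010.

\bibitem[Ors13]{Ors13} L.~Orseau. Asymptotic non-learnability of universal
agents with computable horizon functions. \emph{Theoret. Comput. Sci.},
473:149--156, 2013.

\bibitem[Str00]{Str00} M.~Strens. A Bayesian framework for reinforcement
learning. In \emph{Proc. ICML}, 2000.

\bibitem[Tho33]{Tho33} W.~R. Thompson. On the likelihood that one unknown
probability exceeds another in view of the evidence of two samples.
\emph{Biometrika}, 25:285--294, 1933.

\bibitem[XDV22]{XDV22} W.~Xu, S.~Dong, and B.~Van~Roy. Posterior sampling for
continuing environments. arXiv:2211.15931, 2022.

\end{thebibliography}
\end{small}
\end{document}
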